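# Products of Discrete Risks in the Gumbel Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,Y_2$ be independent risks with values in $\{0,1,2,\dots\}$ and $\mathbb P\{Y_i=k\}\sim g_i(k)\exp(-L_ik^{p_i})$, where $g_i$ is regularly varying. For all parameter values we decide whether $Y_1Y_2$ is in the Gumbel max-domain of attraction and whether its tail is Weibullian. If $p_1,p_2\ge1$, neither factor is in any max-domain of attraction. The product is then in the Gumbel domain exactly when $p_1=p_2=1$ and $L_2/L_1$ is irrational, or $p_1=p_2=p\in(1,4/3)$ and $(L_2/L_1)^{1/p}$ satisfies an explicit Diophantine condition. For any number of such factors we give a necessary and sufficient condition for a Weibullian tail, and the exact tail asymptotics under that condition. We also show that a product of independent Poisson variables is in the Gumbel domain if and only if at least three of the means are distinct.

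*Keywords and phrases*: Gumbel max-domain of attraction; Weibullian tail; product of discrete random variables; Diophantine approximation; Poisson distribution.

## 1. Introduction

Let $Y_1,Y_2$ be independent non-negative random variables (rvs) and put $X=Y_1Y_2$. An unbounded rv $Y\ge0$ belongs to the Gumbel max-domain of attraction, written $Y\in GMDA(a)$ or $Y\in GMDA$, if for some positive function $a$
$$\lim_{u\to\infty}\frac{\mathbb P\{Y>u+a(u)y\}}{\mathbb P\{Y>u\}}=e^{-y},\qquad y\ge0. \tag{1.1}$$
It is *Weibullian* if $\mathbb P\{Y>u\}\sim g(u)\exp(-Lu^p)$ with $L,p>0$ and $g$ regularly varying. It is *log-Weibullian* if $\log\mathbb P\{Y>u\}\sim-Lu^p$. Every Weibullian rv is in $GMDA$.

Dębicki, Farkas and Hashorva (2013) proved that both classes are closed under independent products. They found the exact tail of $X$ for Weibullian factors, and its logarithm for log-Weibullian ones. Several standard count distributions lie in the gap between the two classes. Call $Y$ *discrete Weibullian* with parameters $p,L>0$ if it takes values in $\{0,1,2,\dots\}$ and
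$$\mathbb P\{Y=k\}\sim f(k),\qquad f(x)=g(x)\exp(-Lx^p), \tag{1.2}$$
with $g$ positive and regularly varying. Examples are the geometric and negative binomial laws ($p=1$) and the integer part of a Weibull rv (any $p$). Such a $Y$ is log-Weibullian. For $p\ge1$ it is in no max-domain of attraction, because $\mathbb P\{Y=k\}/\mathbb P\{Y\ge k\}$ does not tend to $0$; see Anderson (1970).

Can multiplying two such risks restore the Gumbel limit that each of them lacks? The answer depends on the arithmetic of the parameters. We write $\|\cdot\|$ for the distance to the nearest integer.

**Theorem 1.1.** *Let $Y_1,Y_2$ be independent discrete Weibullian rvs with parameters $(p_1,L_1)$ and $(p_2,L_2)$, where $p_1\le p_2$.*

*(a) If $p_1<1$, then $X\in GMDA$, and $X$ is Weibullian if and only if $p_2<2$.*

*(b) If $1\le p_1<p_2$, or if $p_1=p_2\ge4/3$, then $X\notin GMDA$.*

*(c) If $p_1=p_2=1$, then $X\in GMDA$ if and only if $L_2/L_1$ is irrational.*

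*(d) If $p_1=p_2=p\in(1,4/3)$ and $\theta=(L_2/L_1)^{1/p}$, then $X\in GMDA$ if and only if, as $q\to\infty$ through the integers,*
$$q^{\frac{2-p}{2p-2}}\,\|q\theta\|\to\infty. \tag{1.3}$$

*In (c) and (d), $X\in GMDA$ if and only if $X$ is Weibullian.*

Since $X$ is unbounded and has all moments, $X\notin GMDA$ means that it is in no max-domain of attraction. For $p\in(1,4/3)$, condition (1.3) holds for almost every $\theta$ and, by Roth's theorem, for every algebraic irrational $\theta$. It fails on a set of Hausdorff dimension $4(p-1)/p$; see Remark 2.2.

The picture behind the theorem is as follows. The event $\{X>u\}$ is carried by the lattice points in a thin cap along the hyperbola $y_1y_2=u$. If the cap lies too close to a rational direction, these points enter it a whole row at a time and the tail is rough. For $1\le p_1<p_2$ the direction of the cap keeps passing through such rational directions as $u$ grows. For $p_1=p_2$ it is fixed, and its Diophantine type decides the outcome.

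For exact tails of products of Weibullian risks, see also Arendarczyk and Dębicki (2011) and Hashorva and Weng (2014). The related theory for sums is developed in Balkema, Klüppelberg and Resnick (1993) and Asmussen et al. (2017). These results require smooth tails and do not cover (1.2) with $p\ge1$. Kabluchko (2010) treats products in which the *logarithms* of the factors lie on a lattice, which is a different situation. The closest work on integer-valued factors that we know is Chvoinikov, Prigodin and Šiaulys (2026), who derive a Laplace-type approximation for the tail of a product of Poisson rvs.

Our proofs use exponential tilting, as in Bahadur and Ranga Rao (1960). They also use a familiar principle of lattice point counting: irregular counts come from short dual vectors (see, e.g., Bárány and Larman (1998) and Dolgopyat and Fayad (2014)). Necessity rests on a bound for the Mellin transform that holds for every unbounded non-negative rv in $GMDA$.

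We give two applications:

⋄ the limit law of maxima of products of geometric risks;

⋄ the Gumbel property and the exact tail of products of Poisson risks.

Section 2 treats products of $n$ discrete Weibullian factors. Section 3 contains the applications, and Section 4 the proofs.

## 2. Discrete Weibullian Risks

Let $Y_1,\dots,Y_n$ be independent and satisfy (1.2) with $f_i,g_i,L_i,p_i$. Put $X=Y_1\cdots Y_n$ and
$$p_*=\Big(\sum_i\frac1{p_i}\Big)^{-1},\qquad B=\frac1{p_*}\prod_i(p_iL_i)^{p_*/p_i},\qquad D=(2\pi)^{\frac{n-1}2}\Big(\frac{p_*}{p_1\cdots p_n}\Big)^{1/2}.$$
We parametrize the level $u$ by $s=p_*Bu^{p_*}$, so that
$$u=x_1\cdots x_n,\qquad x_i=x_i(s)=\Big(\frac{s}{p_iL_i}\Big)^{1/p_i}.$$
The point $(x_1,\dots,x_n)$ minimizes $\sum L_iy_i^{p_i}$ subject to $\prod y_i=u$, and the minimum is $s/p_*=Bu^{p_*}$. The arithmetic enters through
$$\Delta(s)=\min_{h\in\mathbb Z^n\setminus\{0\}}\Big\{\frac{\max_i|h_ix_i|}{s}+\frac{\max_{i,j}|h_ix_i-h_jx_j|}{\sqrt s}\Big\}. \tag{2.1}$$

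**Theorem 2.1.** *Let $n\ge1$, let $Y_1,\dots,Y_n$ be independent discrete Weibullian rvs, and put $a(u)=u/s$.*

*(a) $X$ is Weibullian if and only if $\Delta(s)\to\infty$ as $s\to\infty$. In that case $X\in GMDA(a)$ and*
$$\mathbb P\{X>u\}\sim D\,u\,s^{-\frac{n+1}2}\,g_1(x_1)\cdots g_n(x_n)\exp(-Bu^{p_*}). \tag{2.2}$$

*(b) If $\min_ip_i<1$, then $X\in GMDA(a)$, and $X$ is Weibullian if and only if $\max_ip_i<2$.*

**Remark 2.1.** The proof shows that $\Delta(s)$ is at most four times the length of the shortest non-zero vector of a lattice with covolume $us^{-(n+1)/2}$. By Minkowski's theorem, a Weibullian product must therefore have $p_*<2/(n+1)$.

For equal exponents the Gumbel and Weibullian properties coincide, and the criterion is explicit.

**Corollary 2.1.** *Let $n\ge2$ and $p_1=\dots=p_n=p\ge1$. Put $\theta_i=(L_i/L_1)^{1/p}$ and $\delta(q)=\max_i\|q\theta_i\|$. The following are equivalent:*

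*(i) $X\in GMDA$;*

*(ii) $X$ is Weibullian;*

*(iii) either $p=1$ and some $\theta_i$ is irrational, or*
$$1<p<\frac{2n}{n+1}\quad\text{and}\quad\lim_{q\to\infty}q^{\nu}\delta(q)=\infty,\qquad\text{where }\nu=\frac{2-p}{2p-2}. \tag{2.3}$$

**Remark 2.2.** Let $1<p<2n/(n+1)$, which means $\nu>1/(n-1)$. By the Borel–Cantelli lemma, (2.3) holds for almost every $(\theta_2,\dots,\theta_n)$. By the theorems of Roth and Schmidt, it holds whenever $1,\theta_2,\dots,\theta_n$ are algebraic and linearly independent over $\mathbb Q$; see Schmidt (1980). By Jarník (1931), the set on which it fails has Hausdorff dimension $n/(1+\nu)=2n(p-1)/p$.

With three or more factors, unequal exponents need not be an obstruction.

**Corollary 2.2.** *Let $n\ge3$ and fix $p_1,\dots,p_n\in(0,2)$ with $\sum_i1/p_i>1+n/2$. Then for Lebesgue almost every $(L_1,\dots,L_n)$, the product $X$ is Weibullian and satisfies (2.2).*

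**Remark 2.3.** Suppose that $n\ge3$ and that the exponents are all at least $1$ but not all equal. Theorem 2.1 still decides whether $X$ is Weibullian. For $X\in GMDA$ we obtain in this case only a sufficient condition, namely $\Delta\to\infty$, and a necessary one, given by Lemma 4.4.

## 3. Applications

### 3.1. Maxima of products of geometric risks

Let $\mathbb P\{Y_i=k\}=(1-\rho_i)\rho_i^k$ for $k\ge0$, and put $L_i=-\log\rho_i$, $i=1,2$. Let $M_N$ be the maximum of $N$ independent copies of $Y_1Y_2$.

**Corollary 3.1.** *If $L_2/L_1$ is rational, no linear normalization of $M_N$ has a non-degenerate limit law. If $L_2/L_1$ is irrational, then*
$$\mathbb P\{Y_1Y_2>u\}\sim K\,(4L_1L_2u)^{1/4}e^{-2\sqrt{L_1L_2u}},\qquad K=\sqrt{\frac\pi2}\;\frac{(1-\rho_1)(1-\rho_2)}{L_1L_2},$$
*and for every real $y$*
$$\lim_{N\to\infty}\mathbb P\Big\{2\sqrt{L_1L_2M_N}-\log N-\tfrac12\log\log N-\log K\le y\Big\}=\exp(-e^{-y}).$$

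For example, multiply the number of tosses of a coin before the first head by the number of throws of a die before the first six. The result is in the Gumbel domain. With two coins, or with two dice, it is not.

### 3.2. Products of Poisson risks

Poisson tails are lighter than exponential, but the same method applies. Let $Y_1,\dots,Y_n$ be independent Poisson rvs with means $\mu_i>0$. For $s>0$ define $x_i=x_i(s)>\mu_i$ and $u$ by
$$x_i\log(x_i/\mu_i)=s,\qquad u=x_1\cdots x_n. \tag{3.1}$$

**Theorem 3.1.** *For $X=Y_1\cdots Y_n$ the following are equivalent:*

*(i) $X\in GMDA$;*

*(ii) at least three of $\mu_1,\dots,\mu_n$ are distinct;*

*(iii) as $u\to\infty$,*
$$\mathbb P\{X>u\}\sim\Big(\frac{u}{2\pi n\,s^{n+1}}\Big)^{1/2}\exp\Big(-ns+\sum_i(x_i-\mu_i)\Big). \tag{3.2}$$

## 4. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and $s$ is large. The relation $t\asymp s$ means $cs\le t\le Cs$. We use Potter's bounds and the uniform convergence theorem for regularly varying functions; see Bingham, Goldie and Teugels (1987).

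The lemmas cover Poisson factors too. For a Poisson rv with mean $\mu$ we take $x(s)$ from (3.1) and set
$$p=1,\qquad g(x)=x^{-1/2},\qquad f(x)=(2\pi x)^{-1/2}e^{-\mu}(e\mu/x)^x.$$
Then $\mathbb P\{Y=k\}\sim f(k)$ and $x\sim s/\log s$. The quantities $p_*$, $D$, $u=\prod x_i$ and $\Delta$ are defined as before.

In all cases $x/\sqrt s\to\infty$ if and only if $p<2$. This has a consequence that we use repeatedly:

> (∗) If all $p_i<2$ and $\Delta(s)$ is bounded along a sequence $s\to\infty$, then eventually the minimizer $h$ in (2.1) can be chosen with all entries positive.

For a single factor $Y$ and an integer $k\ge1$, write
$$v=\frac kx,\qquad z=\sqrt s\,(v-1),\qquad\omega(k)=\frac{v^s\,\mathbb P\{Y=k\}}{f(x)},\qquad\Omega(s)=\sum_{k\ge1}\omega(k)=\frac{\mathbb EY^s}{x^sf(x)}.$$
Under the tilted law $\mathbb P_s$ the factors are independent and $\mathbb P_s\{Y=k\}=\omega(k)/\Omega(s)$. Thus $\mathbb E_sY^{\mathrm it}=\mathbb EY^{s+\mathrm it}/\mathbb EY^s$.

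**Lemma 4.1.** *Let $Y$ be discrete Weibullian or Poisson, and let $s\to\infty$.*

*(a) $\omega(k)=e^{-pz^2/2}+o(1)$ uniformly for bounded $z$, and $\omega(k)\le Ce^{-cz^2}$ for $v\in[1/2,2]$.*

*(b) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with $\sum_{|v-1|>\varepsilon}\omega(k)=O(e^{-c_\varepsilon s})$. Moreover $\Omega(s)=O(1+x/\sqrt s)$.*

*(c) If $p<2$, then $\Omega(s)\sim x\sqrt{2\pi/(ps)}$. If, in addition, $t=O(s)$ and $\operatorname{dist}(t,x\mathbb Z)=O(\sqrt s)$ along a sequence, then $\liminf|\mathbb E_sY^{2\pi\mathrm it}|>0$ along that sequence.*

*(d) If $p\ge2$, then $\max_k\mathbb P_s\{Y=k\}\ge c$.*

PROOF OF LEMMA 4.1. Put $I_p(v)=(v^p-1)/p-\log v$. A direct computation gives
$$\omega(k)=\frac{\mathbb P\{Y=k\}}{f(k)}\,\frac{g(k)}{g(x)}\,\exp\big(-sI_p(v)-E\big). \tag{4.1}$$
Here $E=0$ in the discrete Weibullian case, and $E=x(v\log v-v+1)\ge0$ in the Poisson case. For bounded $z$ we have $E=O(x/s)\to0$ in the latter case.

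The product of the two fractions in (4.1) tends to $1$ when $v\to1$. By Potter's bounds it never exceeds $C\max(v,1/v)^C$. Further, $I_p(v)\sim p(v-1)^2/2$ as $v\to1$, and $I_p(e^y)$ is strictly convex in $y$ with minimum $0$ at $y=0$. Hence
$$I_p(e^y)\ge c\min(y^2,|y|),\qquad y\in\mathbb R. \tag{4.2}$$
This gives (a). For $|v-1|>\varepsilon$ it gives $\omega(k)\le C\max(v,1/v)^{C-cs}$, with $c$ depending on $\varepsilon$. Since $x$ grows polynomially in $s$, summation proves the first claim of (b). The second follows from the first and (a).

*Ad (c).* The values of $z$ have spacing $\sqrt s/x\to0$. By (a) and (b), $\Omega(s)$ has the stated asymptotics, and under $\mathbb P_s$ the rv $\sqrt s(Y/x-1)$ converges in law to $Z\sim N(0,1/p)$.

Write $t=hx+\eta\sqrt s$ with $h\in\mathbb Z$ and $\eta$ bounded. Pass to a subsequence on which $\eta\to\eta_0$ and $t/s\to\tau$. Uniformly for bounded $z$,
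$$t\log(k/x)=h(k-x)+\eta_0z-\tau z^2/2+o(1).$$
Since $hk$ is an integer, $|\mathbb E_sY^{2\pi\mathrm it}|$ converges to $|\mathbb E\exp(2\pi\mathrm i(\eta_0Z-\tau Z^2/2))|$. This Gaussian integral is non-zero.

*Ad (d).* For $p\ge2$ we have $I_p''\ge1$. So $y\mapsto sI_p(y/x)$ has second derivative at least $s/x^2\ge c$, and its minimum is at $x$. Let $k_0=\lfloor x\rfloor$ and $k_1=k_0+1$. By (4.1), for $j\ge0$,
$$\omega(k_1+j)\le C(2+j)^Ce^{-cj^2}\omega(k_1),\qquad\omega(k_0-j)\le C(2+j)^Ce^{-cj^2}\omega(k_0),$$
the latter whenever $j<k_0$. Hence $\Omega(s)\le C(\omega(k_0)+\omega(k_1))$. $\square$

**Lemma 4.2.** *Let the independent factors be discrete Weibullian or Poisson. If $\Delta(s)\to\infty$, then for every $y\ge0$*
$$\mathbb P\{X>ue^{y/s}\}\sim e^{-y}D\,u\,s^{-\frac{n+1}2}\prod_if_i(x_i).$$
*In particular, $X\in GMDA(a)$ with $a(u)=u/s$.*

PROOF OF LEMMA 4.2. For $k=(k_1,\dots,k_n)$ with positive integer entries, define $v_i,z_i,\omega_i$ as above and put
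$$|z|^2=\sum_{i=1}^nz_i^2,\qquad V=s\sum_i\log v_i,\qquad w=s\sum_i(v_i-1)=\sqrt s\sum_iz_i.$$
Then
$$\frac{\mathbb P\{X>ue^{y/s}\}}{\prod_if_i(x_i)}=\sum_k\Big(\prod_i\omega_i(k_i)\Big)e^{-V}\mathbf 1\{V>y\}. \tag{4.3}$$
By Lemma 4.1(b), the terms with some $v_i\notin[1/2,2]$ contribute $O(e^{-cs})$, and we discard them. The remaining terms satisfy $0\le w-V\le C|z|^2$. Each non-zero one therefore has $w>0$ and is at most
$$Ce^{-c|z|^2-V}\le Ce^{-c'(|z|^2+w)} \tag{4.4}$$
for some $c'>0$.

The affine map $k\mapsto(z_1,\dots,z_{n-1},w)$ sends $\mathbb Z^n$ onto a translate of a lattice $\Lambda_s$ with covolume $s^{(n+1)/2}/u$. The dual lattice consists of the vectors
$$\Big(\frac{h_1x_1-h_nx_n}{\sqrt s},\dots,\frac{h_{n-1}x_{n-1}-h_nx_n}{\sqrt s},\frac{h_nx_n}{s}\Big),\qquad h\in\mathbb Z^n.$$
For $s\ge1$ its shortest non-zero vector has length at least $\Delta(s)/4$.

We use the following transference theorem (Banaszczyk (1993)). For a full-rank lattice in $\mathbb R^n$, the covering radius times the length of the shortest non-zero dual vector is bounded by a constant depending only on $n$. It shows that the Voronoi cells of $\Lambda_s$ have diameter tending to $0$.

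Let $F_s$ be the step function on $\mathbb R^n$ that equals each retained summand on the Voronoi cell of its point, and vanishes elsewhere. The retained sum equals $us^{-(n+1)/2}\int F_s$.

For bounded $(z_1,\dots,z_{n-1},w)$ we have $z_n=-\sum_{i<n}z_i+o(1)$ and $V=w-|z|^2/2+o(1)$. By Lemma 4.1(a), $F_s$ converges almost everywhere to
$$\exp\Big(-\frac12\sum_{i=1}^np_iz_i^2\Big)\,e^{-(w-|z|^2/2)}\,\mathbf 1\{w-|z|^2/2>y\},\qquad\text{where }z_n=-\sum_{i<n}z_i.$$
By (4.4) the convergence is dominated.

Integrating the limit in $w$ gives the factor $e^{-y}$. The remaining integral is $\prod_i\sqrt{2\pi/p_i}$ times the density at $0$ of a sum of independent $N(0,1/p_i)$ rvs, and so it equals $D$. This proves the formula. Relation (1.1) follows by monotonicity in $y$. $\square$

The next lemma does not involve discreteness.

**Lemma 4.3.** *Let $X\ge0$ be unbounded, and let $s\to\infty$.*

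*(a) If $X\in GMDA$, then $\mathbb EX^{s+\mathrm it}=o(\mathbb EX^s)$ whenever $t\asymp s$.*

*(b) Suppose that $\mathbb P\{X>r\}\sim g(r)\exp(-Br^p)$ with $g$ regularly varying, and define $u$ by $pBu^p=s$. Then*
$$\mathbb EX^s\sim\sqrt{2\pi s/p}\;u^sg(u)e^{-s/p},$$
*and $\mathbb EX^{s+\mathrm it}=o(\mathbb EX^s)$ whenever $t=O(s)$ and $t/\sqrt s\to\infty$.*

PROOF OF LEMMA 4.3. We use the identity
$$\mathbb EX^{s+\mathrm it}=(s+\mathrm it)\int_{\mathbb R}e^{(s+\mathrm it)y}\,\mathbb P\{X>e^y\}\,dy. \tag{4.5}$$

*Ad (a).* By the Balkema–de Haan representation (Resnick (1987), Proposition 1.4),
$$\mathbb P\{X>u\}\sim C_0\exp\Big(-\int_{u_0}^u\frac{dr}{a(r)}\Big),$$
where $a$ is positive and absolutely continuous with $a'\to0$. Put $y_0=\log u_0$ and $b(y)=e^{-y}a(e^y)$. Then $b\to0$ and $b'\to0$. Define
$$F(y)=C_0\exp\Big(sy-\int_{y_0}^y\frac{dr}{b(r)}\Big),\qquad N=\int F,$$
where integrals without limits are taken over $[y_0,\infty)$.

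The number $N$ is finite and grows faster than every exponential in $s$. Hence any fixed half-line $y\le y_1$ contributes $o(N)$ to the integral in (4.5) and to $N$. Uniformly in $t$, therefore,
$$\mathbb EX^{s+\mathrm it}=(s+\mathrm it)\Big(\int e^{\mathrm ity}F(y)\,dy+o(N)\Big). \tag{4.6}$$
For the same reason $\int b'F=o(N)$ and $F(y_0)=o(N)$.

Since $F'=(s-1/b)F$, we have $\int F/b=sN+F(y_0)$. Integration by parts gives
$$\int b\,(s-1/b)^2F=\int(sb-1)F'=-(sb(y_0)-1)F(y_0)-s\int b'F=o(sN).$$
The Cauchy–Schwarz inequality now yields $\int|F'|=o(sN)$. For $t\asymp s$,
$$\Big|\int e^{\mathrm ity}F(y)\,dy\Big|\le\frac{F(y_0)+\int|F'|}{t}=o(N).$$
By (4.6), $\mathbb EX^s\sim sN$ and $\mathbb EX^{s+\mathrm it}=o(sN)$.

*Ad (b).* Substituting $y=\log u+z/\sqrt s$ in (4.5) gives
$$\mathbb EX^{s+\mathrm it}=\frac{s+\mathrm it}{\sqrt s}\,u^{s+\mathrm it}g(u)e^{-s/p}\int_{\mathbb R}e^{\mathrm itz/\sqrt s}G_s(z)\,dz,\qquad G_s(z)=\frac{e^{z\sqrt s}\,\mathbb P\{X>ue^{z/\sqrt s}\}}{g(u)e^{-s/p}}.$$
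Here $G_s(z)\to e^{-pz^2/2}$ pointwise. By Potter's bounds and (4.2),
$$G_s(z)\le C\exp\big(C|z|/\sqrt s-sI_p(e^{z/\sqrt s})\big)\le Ce^{-c|z|}.$$
So the convergence holds in $L^1$. Taking $t=0$ gives the first claim, and the Riemann–Lebesgue lemma gives the second. $\square$

**Lemma 4.4.** *Let the independent factors be discrete Weibullian or Poisson. Suppose that along some sequence $s\to\infty$ there are numbers $t\asymp s$ with $\operatorname{dist}(t,x_i\mathbb Z)=O(\sqrt s)$ for every $i$ such that $p_i<2$. Then $X\notin GMDA$.*

PROOF OF LEMMA 4.4. Let $R$ be the product of the factors with $p_i\ge2$, and let $R=1$ if there are none. By Lemma 4.1(d), under $\mathbb P_s$ the rv $R$ has an atom $r=r(s)$ of mass at least some fixed $c_0\in(0,1]$.

Fix an integer $M\ge2/c_0$. The Fejér kernel of order $M$ is non-negative and equals $M$ at the origin, so
$$\sum_{|m|<M}\Big(1-\frac{|m|}M\Big)\,\mathbb E_s(R/r)^{2\pi\mathrm imt}\ge c_0M.$$
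Hence $|\mathbb E_sR^{2\pi\mathrm imt}|\ge c_0/2$ for some $m=m(s)\in\{1,\dots,M-1\}$.

Lemma 4.1(c) applies to each remaining factor with $mt$ in place of $t$. By independence, $\liminf|\mathbb E_sX^{2\pi\mathrm imt}|>0$ along the sequence. Since $mt\asymp s$, Lemma 4.3(a) shows that $X\notin GMDA$. $\square$

PROOF OF THEOREM 2.1. We first record two relations that hold without any condition on $\Delta$:
$$\mathbb EX^s=u^se^{-s/p_*}\prod_ig_i(x_i)\Omega_i(s),\qquad\log\mathbb P\{X>u\}=-s/p_*+o(s). \tag{4.7}$$
The first is the definition of $\Omega_i$. In the second, the upper bound is Markov's inequality. The lower bound comes from the event that $Y_i=\lfloor x_i\rfloor+1$ for all $i$.

*Ad (a).* If $\Delta\to\infty$, Lemma 4.2 gives (2.2) and $X\in GMDA(a)$. The prefactor in (2.2) is regularly varying in $u$, so $X$ is Weibullian.

Conversely, let $X$ be Weibullian. By (4.7) its parameters are $p_*$ and $B$.

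We first show that all $p_i<2$. Compare (4.7) with Lemma 4.3(b), and use Lemma 4.1(c) for the factors with $p_i<2$. It follows that
$$\Pi(s)=\prod_{i:\,p_i\ge2}\Omega_i(s)$$
is regularly varying. Each factor of $\Pi$ is bounded.

Suppose that some $p_j>2$. Along a sequence with $x_j\in\mathbb Z+\frac12$, parts (a) and (b) of Lemma 4.1 give $\Omega_j(s)=O(\exp(-cs^{1-2/p_j}))$. This contradicts regular variation.

Suppose next that $\max_ip_i=2$. For $p_i=2$ the same parts of Lemma 4.1 give
$$\Omega_i(s)=\vartheta_i\big(\sqrt{s/(2L_i)}\big)+o(1),\qquad\vartheta_i(x)=\sum_{k\in\mathbb Z}e^{-2L_i(k-x)^2}.$$
The function $\vartheta_i$ is positive and $1$-periodic. Its Fourier coefficients are positive, so it attains its maximum exactly at the integers.

Thus $\Pi(r^2)=\Theta(r)+o(1)$, where $\Theta(r)=\prod_{i:\,p_i=2}\vartheta_i(r/\sqrt{2L_i})$, and $\Theta(r_0)<\Theta(0)$ for some $r_0>0$. By Dirichlet's theorem there are $r_m\to\infty$ with $\|r_m/\sqrt{2L_i}\|\to0$ for all $i$. Then
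$$\frac{\Pi((r_m+r_0)^2)}{\Pi(r_m^2)}\to\frac{\Theta(r_0)}{\Theta(0)}<1,$$
which contradicts the uniform convergence theorem. So all $p_i<2$.

Now assume that $\Delta$ is bounded along a sequence. Take $h$ from (∗) and put $t=h_1x_1$. Then $t=O(s)$, $t/\sqrt s\to\infty$, and $\operatorname{dist}(t,x_i\mathbb Z)=O(\sqrt s)$ for all $i$. Lemma 4.1(c) gives $\liminf|\mathbb E_sX^{2\pi\mathrm it}|>0$, contrary to Lemma 4.3(b). Hence $\Delta\to\infty$.

*Ad (b).* Say $p_1<1$, so that $x_1/s\to\infty$. If all $p_i<2$, then (∗) shows that $\Delta\to\infty$. If some $p_j\ge2$, the $j$th unit vector shows that $\Delta$ is bounded. By (a), this proves the second assertion. The case $n=1$ also shows that $Y_1$ is Weibullian, with parameters $p_1$ and $L_1$.

For the first assertion, let $n\ge2$ and $A=\{|Y_i/x_i-1|\le\varepsilon,\ 2\le i\le n\}$. By Lemma 4.1(b) and (4.7),
$$\mathbb P\{X>u,\,A^c\}\le u^{-s}\,\mathbb E[X^s;A^c]\le e^{-s/p_*-c_\varepsilon s+o(s)}=o(\mathbb P\{X>u\}).$$
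On $A$, the level $r=u/(Y_2\cdots Y_n)$ satisfies $(1+\varepsilon)^{1-n}\le r/x_1\le(1-\varepsilon)^{1-n}$. Uniformly in this range, for fixed $y\ge0$,
$$\frac{\mathbb P\{Y_1>re^{y/s}\}}{\mathbb P\{Y_1>r\}}=\exp\big(-y(r/x_1)^{p_1}\big)+o(1).$$
Condition on $Y_2,\dots,Y_n$, let $s\to\infty$, and then let $\varepsilon\downarrow0$. This gives $\mathbb P\{X>ue^{y/s}\}/\mathbb P\{X>u\}\to e^{-y}$. $\square$

PROOF OF COROLLARY 2.1. Clearly (ii) implies (i). Since $x_i=x_1/\theta_i$, we have $\operatorname{dist}(qx_1,x_i\mathbb Z)=x_i\|q\theta_i\|$.

*(iii) implies (ii).* Under (iii), $p<2$ and some $\theta_i$ is irrational. Suppose that $\Delta$ is bounded along a sequence. By (∗), the positive integers $q=h_1$ satisfy
$$q=O(s^{1-1/p}),\qquad\delta(q)=O(s^{1/2-1/p})\to0.$$
As $\delta$ never vanishes, $q\to\infty$. This is impossible for $p=1$. For $p>1$ we have $\nu(1-1/p)=1/p-1/2$, so $q^\nu\delta(q)=O(1)$, contrary to (2.3). Hence $\Delta\to\infty$, and Theorem 2.1 applies.

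*(i) implies (iii).* Suppose that (iii) fails. We verify the hypothesis of Lemma 4.4.

If $p\ge2$, take $t=s$. If $p=1$, all $\theta_i$ are rational, and we take $t=qx_1$ with $q$ a common denominator.

If $1<p<2$, then $\delta(q)=O(q^{-\nu})$ along some sequence $q\to\infty$. For $p<2n/(n+1)$ this is the failure of (2.3). For $p\ge2n/(n+1)$ it follows from Dirichlet's theorem, since then $\nu\le1/(n-1)$. Choose $s$ with $qx_1(s)=s$, and put $t=s$. Then $q\asymp s^{1-1/p}$, and $x_i\delta(q)=O(\sqrt s)$ as required. $\square$

PROOF OF THEOREM 1.1. Part (a) is Theorem 2.1(b). The cases with $p_1=p_2\ge1$ are Corollary 2.1 with $n=2$.

Let $1\le p_1<p_2$. The ratio $x_1/x_2$ is continuous in $s$ and tends to infinity, so it is an integer along a sequence $s\to\infty$. Along it, $t=\lceil s/x_1\rceil x_1$ lies in both $x_1\mathbb Z$ and $x_2\mathbb Z$. Also $t\asymp s$, because $x_1=O(s)$. Lemma 4.4 gives $X\notin GMDA$. $\square$

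PROOF OF COROLLARY 2.2. Write $r_i=1/p_i$ and $\log x_i=\gamma_i+r_i\log s$. The map $(L_i)\mapsto\gamma=(\gamma_i)$ is a diffeomorphism. Restrict $\gamma$ to a fixed ball and fix $K>0$.

Let $S$ be a large power of $2$, and suppose that $\Delta(s)\le K$ for some $s\in[S,2S]$. Take $h$ from (∗), and let $T$ be the power of $2$ with $T\le h_1x_1<2T$. Then $cS^{r_1}\le T\le2KS$, and
$$1\le h_i\le CTS^{-r_i},\qquad\gamma_i+\log h_i=\log(h_1x_1)-r_i\log s+O(\sqrt S/T).$$

For each $h$, the vector $\gamma$ thus lies within $O(\sqrt S/T)$ of a fixed affine subspace of dimension at most $2$. This confines it to a set of measure $O((\sqrt S/T)^{n-2})$.

For each $T$ there are $O(T^nS^{-\sum r_i})$ vectors $h$. Summing over $h$ and $T$ gives total measure $O(S^{1+n/2-\sum r_i})$, which is summable over $S$. By the Borel–Cantelli lemma, $\liminf\Delta\ge K$ for almost every $\gamma$ in the ball. Since $K$ and the ball are arbitrary, Theorem 2.1 applies. $\square$

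PROOF OF COROLLARY 3.1. The rational case is Theorem 1.1(c). In the irrational case, apply (2.2) with $g_i=1-\rho_i$, $s=\sqrt{L_1L_2u}$ and $D=\sqrt\pi$. This gives $\mathbb P\{X>u\}\sim K(2s)^{1/2}e^{-2s}$. At the level $2s=\log N+\frac12\log\log N+\log K+y$ we therefore have $N\,\mathbb P\{X>u\}\to e^{-y}$. $\square$

PROOF OF THEOREM 3.1. Put $\ell_i=s/x_i$. By (3.1), $\ell_i+\log\ell_i=\log(s/\mu_i)$, so $\ell_i\sim\log s$. With $d_i=\log(\mu_1/\mu_i)$ and $\beta_i=\ell_i-\ell_1$,
$$\beta_i+\log(1+\beta_i/\ell_1)=d_i,\qquad\text{and hence}\quad\beta_i\to d_i. \tag{4.8}$$

*(i) implies (ii).* Suppose that there are at most two distinct means. We verify the hypothesis of Lemma 4.4. If all means are equal, take $t=\lceil s/x_1\rceil x_1$.

Otherwise, label the factors so that the two values are $\mu_1>\mu_2$. The function $\ell_1/\beta_2$ is continuous and tends to infinity, so it equals an integer $h$ along a sequence $s\to\infty$. Along it, $t=s/\beta_2\sim s/d_2$ satisfies $t=hx_1=(h+1)x_2$. In both cases $X\notin GMDA$.

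*(ii) implies (iii).* Let $\mu_1,\mu_2,\mu_3$ be distinct, so that $d_2$ and $d_3$ are non-zero and distinct. Expanding the logarithm in (4.8) gives, for $i=2,3$,
$$\frac{d_i}{\beta_i}=1+\frac1{\ell_1}-\frac{d_i+o(1)}{2\ell_1^2}.$$
Hence
$$\frac{d_2}{\beta_2}-\frac{d_3}{\beta_3}\sim\frac{d_3-d_2}{2\log^2s}. \tag{4.9}$$

Suppose that $\Delta$ is bounded along a sequence, and take $h$ from (∗). Then $\tau=h_1/\ell_1$ is bounded and at least $1/\ell_1$, and $h_i=\ell_i(\tau+O(s^{-1/2}))$. For $i=2,3$ the integers $m_i=h_i-h_1$ therefore satisfy
$$m_i=\tau\beta_i\big(1+O(s^{-1/2}\log^2s)\big).$$
So they are bounded and non-zero, and $m_2/m_3\to d_2/d_3$. This ratio takes only finitely many values, so it eventually equals $d_2/d_3$. Consequently
$$\frac{d_2}{\beta_2}-\frac{d_3}{\beta_3}=O(s^{-1/2}\log^2s),$$
which contradicts (4.9).

Thus $\Delta\to\infty$. Lemma 4.2 now gives (3.2), since $D=(2\pi)^{(n-1)/2}n^{-1/2}$ and $f_i(x_i)=(2\pi x_i)^{-1/2}e^{x_i-\mu_i-s}$.

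*(iii) implies (i).* Let $Q(u)$ be the right-hand side of (3.2). From $x_i'(s)=x_i/(s+x_i)$ we obtain
$$\frac{d\log s}{d\log u}\to\frac1n,\qquad\frac{d\log Q}{d\log u}=-s+O(1).$$
Hence $Q(ue^{y/s})/Q(u)\to e^{-y}$ for every $y\ge0$, and (1.1) follows with $a(u)=u/s$. $\square$
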